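\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\ncl}{\nu_{\rm clean}}
\newcommand{\nno}{\nu_{\rm noisy}}

\title{Two Target Points Determine the Effective Sample Size of\\ One-Shot Federated Covariate Shift Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated covariate shift adaptation builds a predictor for an unlabeled target from one message sent by each of $K$ labeled sources. We determine the minimax error of this problem over classes of VC dimension $d$, for every pattern of overlap between the sources and the target and for all message lengths down to about the size of one model. The error is $d/\nu$ for an explicit effective sample size $\nu$, up to logarithmic factors and, under label noise, a factor $K^{o(1)}$. For pooled data, $\nu$ is set by the worst covered target point. For data islands, it is set by the worst \emph{pair} of target points. With short messages, the error falls in inverse proportion to the sample sizes exactly when any two target points are covered by a common source. No source has to cover the whole target, and no density ratio is estimated. The same criterion applies when the target publishes its distribution.
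\end{abstract}

\noindent\emph{Keywords}: Federated learning; covariate shift; overlap; minimax rate; communication complexity.

\noindent AMS Subject Classification: 62C20, 68Q32, 68Q11

\section{Introduction}

Under covariate shift, the sources and the target share the conditional law of the output but have different feature laws \cite{shimodaira}. Nomura and Saito \cite{nomura} use several labeled sources to tune a model for a target whose outputs are missing. Xu, Cui, Xu and Cheng \cite{xu} treat the case in which the sources are data islands. Each source trains locally and reports once, and the target averages the local models with weights derived from the variances of importance weighted risk estimates.

Two questions remain. First, the optimality theory of \cite{xu} concerns the estimation of a risk, while the bound for the final predictor contains a discrepancy term that does not vanish as the samples grow. How well can the target predict? Second, every source is assumed to cover the whole target. A new general hospital may have to learn from specialized hospitals, each of which misses some kinds of patients. How much overlap is needed?

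We answer both questions with one formula. Let $r_j$ be the density ratio of the target to the $j$th source, and let that source have a sample of order $n_j$. Consider the three quantities
\begin{equation}\label{three}
\min_x\sum_j\frac{n_j}{r_j(x)}\ \ge\
\min_{x,x'}\sum_j\frac{n_j}{\max\{r_j(x),r_j(x')\}}\ \ge\
\sum_j\frac{n_j}{\max_x r_j(x)}.
\end{equation}
The first is the effective sample size of pooled data. The last results from correcting each source separately, as in \cite{xu}. We show that the middle one is the effective sample size for noiseless outputs and one short message per source. It can be zero when the first is positive, and positive when the last is zero. The full formula also covers label noise and longer messages.

Pairs appear for the following reason. Suppose the local models disagree at a target point. The target must choose between two explanations, and in each of them the sources that are right are those that cover the point better. A source notices its own error only through the weaker of its two coverages. Its remaining records confirm what it already predicts, so it cannot tell which of them the target needs.

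\textbf{Related Work}. Mansour \emph{et al}.\ \cite{mansour} show that fixed convex combinations of source models can fail, and that weighting by the source densities succeeds. For treatment effects, Guo \emph{et al}.\ \cite{guo} weaken individual overlap to overall overlap by having sites publish their propensity models. Both methods transmit a description of each source's feature law. One-shot averaging is well understood for smooth parametric models with identical sources \cite{zhang}, and Guha \emph{et al}.\ \cite{guha} distill local models on unlabeled data.

The closest theory is distributed PAC learning \cite{balcan,daume,kane}. Balcan \emph{et al}.\ \cite{balcan} learn any VC class to error $\varepsilon$ on the mixture of the sources with $O(d\log(1/\varepsilon))$ transmitted records, using $O(\log(1/\varepsilon))$ rounds. Their general one-round protocol sends $O((d/\varepsilon)\log(1/\varepsilon))$ records. Daum\'e \emph{et al}.\ \cite{daume} use the indexing problem to prove a one-way lower bound of order $1/\varepsilon$ for linear separators. Shamir \cite{shamir} and Braverman \emph{et al}.\ \cite{braverman} show that short messages cannot pool weak evidence about a hidden coordinate. To our knowledge, no earlier result determines the one-round error as a function of the overlap.

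Several of our tools come from elsewhere. The regression rule is a form of least trimmed squares \cite{rousseeuw}, and pairwise intersection is the defining property of quorum systems \cite{naor}. Selecting misclassified records goes back to boosting \cite{schapire}. Our last fitting step resembles the rule of Liu \emph{et al}.\ \cite{liu} for positive and unlabeled data, which Mansouri and Ben-David \cite{mansouri} analyze under a weight ratio condition. The lower bounds use indexing, hidden coordinates, Shearer's entropy argument \cite{chung}, and the induced matching construction of \cite{fischer,goel}.

\textbf{Contributions}.
\begin{itemize}
\item We define a two-point effective sample size and prove that it gives the minimax error for every overlap profile, with and without label noise.
\item We give an algorithm that attains this error without density ratio estimation and without sending target data to the sources.
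\item For regression, we give a weighted model that uses the local models alone and is nearly minimax among protocols with short messages.
\item We show that pairwise overlap remains necessary when the target law and the local density ratios are known exactly.
\end{itemize}

Sec.~\ref{method} contains the setting, the procedures and the theorems. Sec.~\ref{cases} evaluates the formula in three cases, and Sec.~\ref{concl} discusses its limits. All proofs are in the appendix.

\section{Method}\label{method}

Throughout, $c$ and $C$ denote positive universal constants that may change between statements. We make the usual measurability conventions for VC classes.

\subsection{One-shot FedCS setting}

The $j$th source holds $3n_j$ independent records $(X,Y)$ with $X\sim P_j$. The factor $3$ only simplifies sample splitting. Put $n=\sum_jn_j\ge2$. The target holds a set $D_T$ of $n_T$ independent features from $P_T$. Let $p_j$ and $p_T$ be densities with respect to a common measure. The \emph{coverage} of a target point $x$ by source $j$ is $p_j(x)/p_T(x)=1/r_j(x)$.

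\begin{assumption}\label{a1}
A nonempty compact set $\cU\subset[0,\infty)^K$, the \emph{overlap profile}, is known. For $P_T$-almost every $x$ there is $u\in\cU$ such that $p_j(x)/p_T(x)\ge u_j$ for all $j$. Some convex combination of elements of $\cU$ has all coordinates at most $1/2$.
\end{assumption}

\begin{assumption}\label{a2}
The output is binary, and its conditional law is the same in all domains. For some $f$ in a known class $\cH$ of VC dimension at most $d$, we have $\Pr(Y\ne f(X)\mid X)\le\eta$. We call $\eta=0$ the \emph{clean} case and $\eta=1/4$ the \emph{noisy} case.
\end{assumption}

Nobody is told which vector of $\cU$ applies at which point. A profile with one vector says that each source has a bounded density ratio, as in \cite{xu}. The last sentence of Assumption~\ref{a1} is a normalization: every coverage has mean at most $1$ under $P_T$, so any feasible profile satisfies it after halving.

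In a \emph{one-shot protocol}, source $j$ sends the target a message $M_j$ with at most $2^{B_j}$ possible values. The message depends on its own data and on randomness, which may be shared. The target then outputs any classifier $\hat h_T$. The risk of the protocol is the supremum of $\E P_T(\hat h_T\ne f)$ over all distributions satisfying Assumptions~\ref{a1} and~\ref{a2}. The target is thus a data island too. Theorem~\ref{public} treats the variant in \cite{xu}, where it first sends $D_T$ to the sources.

\subsection{Effective sample size}

\begin{definition}
For $\lambda\in[0,1]^K$ and $0\le s_j\le n_j$, the \emph{two-point effective sample size} is
\begin{equation}\label{nu}
\nu(\lambda,s)=\min_{u,v\in\cU}\ \sum_{j=1}^K\Big[\lambda_jn_j\min(u_j,v_j)+s_j\max(u_j,v_j)\Big].
\end{equation}
We set
\[
\ncl(s)=\nu(\mathbf 1,s),\qquad
\nno(s)=\max\Big\{\nu(\lambda,s):\lambda_j\ge0,\ \textstyle\sum_j\lambda_j=1\Big\}.
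\]
\end{definition}

Here $s_j$ stands for the number of records that source $j$ could afford to send. When $s_j=n_j$, both quantities are within a factor $2$ of the pooled value $\min_u\sum_jn_ju_j$. The value $\ncl(0)$ is the middle term of \eqref{three}. Taking $u=v$ and using the normalization shows that $\nu(\lambda,s)\le n$.

To compare records with bits, we restrict the next statement to feature spaces of at most $C_0n^6$ points, where $C_0$ is a large universal constant. Any larger power of $n$ would also do. Let $\mathcal R$ be the smallest risk of a one-shot protocol, maximized over classes of VC dimension at most $d$ on such a space.

\begin{theorem}\label{main}
Let $n_j\ge d$, $B_j\ge Cd\log^2n$ and $s_j=\min(n_j,B_j)$ for all $j$. Let $\nu$ be $\ncl(s)$ or $\nno(s)$ according to the case, and let $n_T\ge\nu+d$. For every overlap profile:
\begin{enumerate}
\item[(i)] in the clean case, if $d\ge C$,
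\[
c\,\frac{d}{\nu+d}\ \le\ \mathcal R\ \le\ C\log^2n\,\frac{d}{\nu+d};
\]
\item[(ii)] in the noisy case, if $d\ge C\log(2K)$,
\[
c\,e^{-2\sqrt{\log K}}\,\frac{d}{\nu+d}\ \le\ \mathcal R\ \le\ C\log^2n\,\frac{d}{\nu+d}.
\]
\end{enumerate}
\end{theorem}

If two vectors of $\cU$ have disjoint supports, then $\nu$ is bounded in terms of the message lengths, however large the samples are. Otherwise $\nu$ grows linearly when all samples grow in proportion.

\subsection{Trimmed weighted model}

We first give a rule for real-valued outputs under which only models leave the sources. Let $h_1,\dots,h_K$ be local models with values in $[0,1]$, trained and tuned in any way. Define
\begin{equation}\label{trim}
\bar h(x)\in\underset{t\in[0,1]}{\arg\min}\ \min_{u\in\cU}\ \sum_j\lambda_jn_ju_j\,\big(h_j(x)-t\big)^2 .
\end{equation}
This is a weighted average of the local models. Its weights are proportional to $\lambda_jn_ju_j$, for the vector $u$ under which the models agree best at $x$. For a profile with one vector the weights are constant, as in \cite{xu}.

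\begin{theorem}\label{reg}
Under Assumption~\ref{a1}, every function $m$ with values in $[0,1]$ satisfies
\[
\nu(\lambda,0)\,\|\bar h-m\|_{L^2(P_T)}^2\le4\sum_j\lambda_jn_j\,\|h_j-m\|_{L^2(P_j)}^2 .
\]
\end{theorem}

Each local model is charged only for its error on its own source. There is no discrepancy term.

\subsection{FedTPA algorithm}

We return to binary outputs. Take $\lambda=\mathbf 1$ in the clean case and a maximizer in the definition of $\nno(s)$ in the noisy case, and write $\nu=\nu(\lambda,s)$. The strength of a set $J$ of sources is
\[
\nu_J=\min_{u\in\cU}\Big[\sum_{j\in J}\lambda_jn_ju_j+\sum_{j=1}^Ks_ju_j\Big].
\]
At each point, the local models split the sources into two sets. The federated two-point adaptation (FedTPA) algorithm follows the stronger set, and then corrects this vote with the records it has received.

\begin{algorithm}[ht]
\caption{FedTPA algorithm}\label{alg}
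\textbf{Input:} the class $\cH$, the profile $\cU$, and integers $0\le s_j\le n_j$.

The $j$th \textbf{source}:
\begin{enumerate}
\item Divide the data into three folds of size $n_j$.
\item Let $h_j\in\cH$ minimize the number of errors on the first fold.
\item Send $h_j$ and the first $s_j$ records of the second fold.
\item In the clean case, also send the records of the third fold that $h_j$ misclassifies, up to a limit of $\lceil Cd\log n\rceil$.
\end{enumerate}
The \textbf{target}:
\begin{enumerate}
\item With $J(x)=\{j:h_j(x)=1\}$, set $g(x)=1$ if $\nu_{J(x)}\ge\nu_{J(x)^c}$, and $g(x)=0$ otherwise.
\item Return a minimizer $\hat h_T$ over $h\in\cH$ of
\[
\#\{\text{received }(x,y):h(x)\ne y\}+\frac{\nu}{48\,n_T}\,\#\{x\in D_T:h(x)\ne g(x)\}.
\]
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{upper}
Under Assumptions~\ref{a1} and~\ref{a2}, on any feature space, if $\nu>0$ then Algorithm~\ref{alg} satisfies
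\[
\E P_T(\hat h_T\ne f)\le Cd\Big(\frac{\log n}{\nu}+\frac{\log(2n_T)}{n_T}\Big).
\]
\end{theorem}

\subsection{Lower bounds}

The next theorem allows arbitrary messages. It holds for each profile separately.

\begin{theorem}\label{lower}
Let $s_j=\min(n_j,B_j)\ge d$ for all $j$, and let $\nu$ and the conditions on $d$ be as in Theorem~\ref{main}. There is a class of VC dimension at most $d$ on at most $C_0n^6$ points for which every one-shot protocol obeys the lower bound of Theorem~\ref{main}, even if the target knows $P_T$. In the clean case the class consists of halfspaces of $\mathbb R^d$. In the noisy case the outputs are flipped with probability exactly $1/4$.
\end{theorem}

\begin{corollary}\label{cor}
Replace Assumption~\ref{a2} by the following: $Y\in[0,1]$, and the common regression function belongs to a known class of $[0,1]$-valued functions of pseudo-dimension at most $d$. Let $\nu_0=\nno(0)$. With local least squares and the maximizing $\lambda$, the model \eqref{trim} has expected squared $L^2(P_T)$ error at most $Cd\log n/\nu_0$.

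Suppose also that $\min(n_j,B_j)\ge d\ge C\log(2K)$ and $\sum_jB_j\max_{u\in\cU}u_j\le\nu_0$. Then for some such class, every one-shot protocol has worst-case error at least $c\,e^{-2\sqrt{\log K}}d/(\nu_0+d)$.
\end{corollary}

The algorithm of \cite{xu} sends $D_T$ to the sources so that they can estimate their density ratios. We now give the sources these ratios exactly.

\begin{theorem}\label{public}
Let $\cU\subset[0,1/2]^K$, and let $k\ge1$ and $N\ge2$ be integers with $\sum_jB_j\le kN/400$. There are a class of VC dimension at most $Ck\log^2N$ on $kN+1$ points and a law $P_T$ with the following property. Even if every party knows $P_T$ and source $j$ knows $P_j$, every one-shot protocol has risk at least
\[
\frac cN\cdot\frac{k}{\ncl(0)+k}
\]
in the clean case.
\end{theorem}

Suppose that $K$ is fixed, that $B_j/d$ is at most a power of $\log n$, and that $d$ is at least a large multiple of $(\log\log n)^2$. We may then take $N$ to be a power of $\log n$, so publishing the target law improves the rate by logarithmic factors at most. If $\ncl(0)=0$, then error $\varepsilon$ requires order $d/(\varepsilon\log^2(1/\varepsilon))$ bits whenever $d\ge C\log^2(1/\varepsilon)$, for all sample sizes.

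\section{Case Studies}\label{cases}

We evaluate \eqref{nu} for three profiles. The results in Table~\ref{tab} are calculations, and we report no experiments.

\textbf{Case 1:} Every source covers the target, with $r_j\le\rho_j$ and $\rho_j\ge2$. The profile is the single vector $(1/\rho_j)_j$.

\textbf{Case 2:} Each target point has coverage at least $1/\rho$, with $\rho\ge2$, from at least $a$ of the $K$ sources. Let $n_j=n_1$ and $s_j=s_1$ for all $j$. Two covering sets can share as few as $(2a-K)_+$ sources, and their union has between $a$ and $2a$ sources. In the noisy case $\lambda_j=1/K$ is optimal, by symmetry and concavity.

\textbf{Case 3:} As in Case 2, but the sources are the points of a finite projective plane and the covering sets are its lines. Thus $a$ is about $\sqrt K$, and two distinct covering sets share exactly one source.

\begin{table}[ht]
\centering
\caption{Effective sample sizes, up to a factor $2$}\label{tab}
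\begin{tabular}{c|ccc}
\hline
Case & Pooled & One-shot, clean & One-shot, noisy\\
\hline
1 & $\sum_jn_j/\rho_j$ & $\sum_jn_j/\rho_j$ & $\max_jn_j/\rho_j+\sum_js_j/\rho_j$\\
2 & $an_1/\rho$ & $[(2a-K)_+n_1+as_1]/\rho$ & $[(2a-K)_+n_1/K+as_1]/\rho$\\
3 & $an_1/\rho$ & $(n_1+as_1)/\rho$ & $(n_1/K+as_1)/\rho$\\
\hline
\end{tabular}
\end{table}

In Case 1 without noise, the sample sizes add up as they do in the variance formula of \cite{xu}. With noise and short messages they do not, and the best single source is nearly optimal in the worst case. This agrees with \cite{shamir,braverman}.

Case 2 has a sharp threshold at one half. If each target point is covered by $51\%$ of the sources, short messages achieve the order of the pooled sample size in the clean case. If it is covered by $50\%$, no protocol does much better than sending a subsample of raw records. Pooled learning hardly distinguishes these two situations.

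Case 3 shows that the criterion concerns pairs and not majorities. Each point is covered by a vanishing fraction of the sources, and three points need not have any source in common. The error still decreases like $1/n_1$, up to logarithms.

\section{Conclusion}\label{concl}

The minimax error of one-shot federated covariate shift adaptation is governed by the two-point formula \eqref{nu}. It gives both the overlap that data islands require and the value of longer messages.

The result has limits. The bounds differ by logarithms and, under noise, by $K^{o(1)}$. They are worst-case over classes, and special classes such as intersection-closed ones can be easier \cite{balcan}. The profile is assumed known. FedTPA needs empirical minimization over $\cH$, and in the clean case it releases $O(d\log n)$ records per source. We claim no formal privacy guarantee. For long messages, we have not determined the exact trade-off when the outputs are real-valued or the target law is public.

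\appendix
\section*{Appendix}

\subsection*{A1. Two lemmas}

The first lemma is a standard symmetrization bound. We prove it because our observations are not identically distributed.

\begin{lemma}\label{vc}
Let $Z_1,\dots,Z_m$ be independent random points, each of which may be absent. Let $S(A)$ count the points in $A$, and put $\Lambda(A)=\E S(A)$. Let $\mathcal A$ have VC dimension at most $d$, and let $\zeta$ be either
\[
\sup_{A\in\mathcal A}\big[\Lambda(A)-\tfrac32S(A)\big]\quad\text{or}\quad\sup_{A\in\mathcal A}\big[S(A)-\tfrac32\Lambda(A)\big].
\]
Then $\E e^{\zeta/4}\le(2m+1)^d$, and hence $\E\zeta\le4d\log(2m+1)$.
\end{lemma}

\begin{proof}
Let $S'$ be an independent copy of $S$. By Jensen's inequality, it suffices to bound $\E\sup_A\exp\{[S'(A)-\frac32S(A)]/4\}$. Condition on the unordered pairs $\{Z_i,Z_i'\}$. By Sauer's lemma, $\mathcal A$ has at most $(2m+1)^d$ traces on these points. For a fixed trace, the pairs contribute independently to $S'-\frac32S$. Each contributes $0$, or $-\frac12$, or one of $1$ and $-\frac32$ with equal probability. Since $e^{1/4}+e^{-3/8}<2$, each trace has exponential moment at most $1$.
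\end{proof}

Entropy and information are measured in bits.

\begin{lemma}\label{index}
Let $\xi$ be uniform on $\{0,1\}^k$ and independent of a random variable $\Omega$.

(i) Let $M$ take at most $2^B$ values. Suppose a random variable $W$ determines a set $G\subset\{1,\dots,k\}$ and sets $I_b$, $b\in G$, of size at least $q_0>0$. Suppose that, conditionally on $W$:
\begin{itemize}
\item $a=(a_{b,z})_{b\in G,z\in I_b}$ is a family of independent fair bits;
\item each $z_b$ is uniform on $I_b$, and $(z_b)_{b\in G}$ is independent of $(a,M)$;
\item $\xi_b=a_{b,z_b}$ for $b\in G$, and $\Omega$ is a function of $(z_b)_{b\in G}$.
\end{itemize}
Then $I(\xi;M\mid\Omega)\le B/q_0+\E(k-|G|)$.

(ii) Let messages $M_1,M_2,\dots$ be independent given $(\xi,\Omega)$, with $\sum_jI(\xi;M_j\mid\Omega)\le k/2$. Then any estimate of $\xi$ from $\Omega$ and the messages has at least $k/10$ wrong coordinates in expectation.
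\end{lemma}

\begin{proof}
(i) Fix the value of $W$ and order the pairs $e=(b,z)$. The numbers $\delta_e=1-H(a_e\mid a_{<e},M)$ are nonnegative, and their sum is $I(a;M)\le B$. For fixed $(z_b)$, the chain rule gives
\[
H\big((a_{b,z_b})_{b\in G}\mid M\big)\ge|G|-\sum_{b\in G}\delta_{(b,z_b)}.
\]
The average of the right side over $(z_b)$ is at least $|G|-B/q_0$. Averaging over $W$,
\[
H(\xi\mid M,\Omega)\ge H\big(\xi\mid M,W,(z_b)\big)\ge\E|G|-B/q_0 .
\]

(ii) By conditional independence, the messages together carry at most $k/2$ bits about $\xi$ given $\Omega$. By Fano's inequality and concavity, the average error probability has binary entropy at least $1/2$. It therefore exceeds $1/10$.
\end{proof}

\subsection*{A2. Proof of Theorem~\ref{reg}}

Fix $x$. Let $u$ be given by Assumption~\ref{a1}, and let $v$ attain the inner minimum in \eqref{trim} at $t=\bar h(x)$. At $x$ we have
\begin{align*}
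\nu(\lambda,0)(\bar h-m)^2
&\le2\sum_j\lambda_jn_j\min(u_j,v_j)\big[(h_j-\bar h)^2+(h_j-m)^2\big]\\
&\le2\sum_j\lambda_jn_jv_j(h_j-\bar h)^2+2\sum_j\lambda_jn_ju_j(h_j-m)^2\\
&\le4\sum_j\lambda_jn_ju_j(h_j-m)^2,
\end{align*}
where the last step uses the minimality of $(\bar h(x),v)$. Now use $u_j\le p_j(x)/p_T(x)$ and integrate against $P_T$. \qed

\subsection*{A3. Proof of Theorem~\ref{upper}}

Write $\Delta_h=\{h\ne f\}$. These sets form a class of VC dimension at most $d$. We ignore the limit on the number of misclassified records until Step 4.

\emph{Step 1: counting errors.} Consider at most $2n$ independent records, some possibly absent. Suppose that, given its feature, each has $Y\ne f(X)$ with probability at most $1/4$. Let $S^+$ and $S^-$ count those with $Y=f(X)$ and $Y\ne f(X)$. Let $\Lambda^+$ and $\Lambda^-$ be their means, and put $\Lambda=\Lambda^++\Lambda^-$. The number of errors of $h$ minus that of $f$ is $S^+(\Delta_h)-S^-(\Delta_h)$. By Lemma~\ref{vc}, simultaneously for all $h\in\cH$,
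\begin{equation}\label{excess}
S^+(\Delta_h)-S^-(\Delta_h)\ge\tfrac23\Lambda^+(\Delta_h)-\tfrac32\Lambda^-(\Delta_h)-\zeta\ge\tfrac18\Lambda(\Delta_h)-\zeta,
\end{equation}
where $\E\zeta\le Cd\log n$. Applied to the first fold of source $j$, this gives
\begin{equation}\label{local}
\E\,n_jP_j(\Delta_{h_j})\le Cd\log n.
\end{equation}

\emph{Step 2: the vote.} For any set $J$, let $u$ and $v$ attain $\nu_J$ and $\nu_{J^c}$. Then
\[
\nu_J+\nu_{J^c}\ge\sum_j\big[\lambda_jn_j\min(u_j,v_j)+s_j(u_j+v_j)\big]\ge\nu .
\]
So the set that wins the vote has strength at least $\nu/2$. On $E=\{g\ne f\}$, the winning set consists exactly of the sources whose models are wrong. By Assumption~\ref{a1}, for every measurable $A$,
\begin{equation}\label{vote}
\frac\nu2P_T(A\cap E)\le\sum_j\lambda_jn_jP_j(A\cap\Delta_{h_j})+\sum_js_jP_j(A).
\end{equation}
Condition on the first folds, and let $\Lambda$ be the mean measure of the received records. In the clean case the right side of \eqref{vote} equals $\Lambda(A)$, and we set $\Gamma=0$. In the noisy case it is at most $\Lambda(A)+\Gamma$, where $\Gamma=\sum_j\lambda_jn_jP_j(\Delta_{h_j})$. There $\sum_j\lambda_j=1$, so $\E\Gamma\le Cd\log n$ by \eqref{local}.

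\emph{Step 3: the correction.} Let $\hat P_T$ be the empirical law of $D_T$, and put $\Delta=\Delta_{\hat h_T}$. Since
\[
\hat P_T(\hat h_T\ne g)-\hat P_T(f\ne g)=\hat P_T(\Delta)-2\hat P_T(\Delta\cap E),
\]
comparing the objective at $\hat h_T$ and at $f$ and using \eqref{excess} gives
\[
\tfrac18\Lambda(\Delta)-\zeta+\frac\nu{48}\big[\hat P_T(\Delta)-2\hat P_T(\Delta\cap E)\big]\le0 .
\]
Apply Lemma~\ref{vc} to $D_T$, with the classes $\{\Delta_h\}$ and $\{\Delta_h\cap E\}$. The bracket is at least $\frac23P_T(\Delta)-3P_T(\Delta\cap E)-\zeta_T/n_T$, where $\E\zeta_T\le Cd\log(2n_T)$. By Step 2, $\frac{\nu}{16}P_T(\Delta\cap E)\le\frac18[\Lambda(\Delta)+\Gamma]$. The terms in $\Lambda(\Delta)$ cancel, and we obtain
\[
\frac\nu{72}P_T(\Delta)\le\zeta+\frac\Gamma8+\frac{\nu\,\zeta_T}{48\,n_T}.
\]
Taking expectations gives the stated bound.

\emph{Step 4: the limit on records.} In the clean case, let $N_j$ be the number of misclassified records in the third fold. As $h_j$ makes no error on the first fold, Lemma~\ref{vc} gives
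\[
\E(5/4)^{N_j}\le\E\exp\{n_jP_j(\Delta_{h_j})/4\}\le(2n+1)^d.
\]
Hence $N_j$ exceeds $Cd\log n$ with probability at most $n^{-2}$. The limit therefore changes the risk by at most $K/n^2\le1/\nu$. \qed

\subsection*{A4. Proof of Theorem~\ref{lower}}

We construct a prior on admissible distributions. The target will know where its difficult points are, while each source sees them among many similar candidates.

\emph{Step 1: least favorable pairs.} We choose pairs $(u^{t,0},u^{t,1})\in\cU^2$ with probabilities $\tau_t$, $t=1,\dots,T$. Let $\underline u^t_j$ and $\overline u^t_j$ be the smaller and the larger of $u^{t,0}_j$ and $u^{t,1}_j$. Let $e^t_j\in\{0,1\}$ be an index at which the larger is attained. Put $\underline u_j=\sum_t\tau_t\underline u_j^t$ and $\overline u_j=\sum_t\tau_t\overline u_j^t$.

In the clean case, take $T=1$ and a pair attaining \eqref{nu}, so that
\[
\nu=\sum_jn_j\underline u_j+\sum_js_j\overline u_j .
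\]
In the noisy case, the minimax theorem and Carath\'eodory's theorem give a choice with $T\le K+2$ and
\[
\nu=\max_jn_j\underline u_j+\sum_js_j\overline u_j .
\]
Set $\kappa=0$ in the clean case and $\kappa=\lceil\sqrt{\log_3K}\,\rceil$ in the noisy case. Define
\[
\theta=3^{-\kappa},\qquad\varepsilon=\frac{\theta}{200(\nu+d)},\qquad\beta_j=(3n_j\varepsilon\underline u_j)^{\kappa+1}.
\]
In both cases
\begin{equation}\label{small}
\sum_j\beta_j\le\frac3{200},\qquad\frac\varepsilon\theta\sum_js_j\overline u_j\le\frac1{200}.
\end{equation}
For the first inequality in the noisy case, note that $\beta_j\le\frac3{200}\theta^\kappa\le\frac3{200K}$.

\emph{Step 2: the class.} Let $q$ be the smallest power of two with $q\ge120n/\theta$. Assign to each source a line $L_j$ through the origin of $\mathbb F_q^2$, so that two sources share a line exactly when their vectors $(e_j^t)_t$ are equal. The number $K'$ of lines used is at most $K$, and at most $2$ in the clean case. A \emph{block} is a copy of $\mathbb F_q^2\times\{1,\dots,T\}$. For $\omega\in\mathbb F_q^2$ and $y\in\{0,1\}$, define on a block
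\[
f_{\omega,y}(z,t)=
\begin{cases}
y,&z=\omega,\\
e_j^t,&z-\omega\in L_j\setminus\{0\}\text{ for some }j,\\
0,&\text{otherwise.}
\end{cases}
\]
The values at $m$ given points $(z_i,t_i)$ are determined by $y$ and by which of the at most $K'm$ lines $z_i+L_j$ contain $\omega$. Two distinct lines meet at most once, so there are at most $2(K'm+1)^2$ patterns. This is less than $2^m$ when $m>d_0:=10+4\log_2K'$. Hence a block has VC dimension at most $d_0$.

Take $k=\lfloor d/d_0\rfloor\ge1$ disjoint blocks, with parameters chosen freely in each. Add at most $K+1$ dummy points, which every hypothesis labels $0$. The resulting class has VC dimension at most $d$. Since $1/\theta\le9K$ and $d,K\le n$, there are at most $C_0n^6$ points.

In the clean case, take the lines to be coordinate axes and identify $\mathbb F_q$ with $\{1,\dots,q\}$. The positive set in a block is a coordinate line, such a line less one point, a point, or empty. Each of these is the set where a linear combination of $1,z_1,z_1^2,z_2,z_2^2$ is positive. For example, $(z_1-\omega_1)^2-q^2(z_2-\omega_2)^2$ gives a line less one point. With five coordinates per block and one for the dummy points, the class consists of halfspaces in dimension $5k+1\le d$.

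\emph{Step 3: the prior.} Draw independent uniform pairs $(\omega_b,\xi_b)$, and let $f=f_{\omega_b,\xi_b}$ on block $b$. In the noisy case, outputs are flipped independently with probability $1/4$. The law $P_T$ gives mass $\varepsilon\tau_t$ to the point $(\omega_b,t)$ of block $b$, and no mass to the rest of the block.

By \eqref{small} and $k\le s_j$, we have $2k\varepsilon\overline u_j\le1$. Let $q_j\le q$ be the largest power of two with $2k\varepsilon\overline u_jq_j\le1$. Then
\begin{equation}\label{qj}
1/q_j\le1/q+4k\varepsilon\overline u_j .
\end{equation}
Fix an additive subgroup of $L_j$ of order $q_j$. The \emph{candidates} of source $j$ in block $b$ are the elements of the coset that contains $\omega_b$. Give each candidate $z$ a bit $a_{b,z}$. Set $a_{b,\omega_b}=\xi_b$, and draw the other bits fairly, independently for each source. The law $P_j$ gives mass $\varepsilon\tau_tu_j^{t,a_{b,z}}$ to $(z,t)$ for each candidate $z$. This uses total mass at most $1/2$, and the coverage vector at $(\omega_b,t)$ is $u^{t,\xi_b}\in\cU$.

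The remaining mass goes to the dummy points. By Assumption~\ref{a1} and Carath\'eodory's theorem, there are at most $K+1$ vectors $w^l\in\cU$ and probabilities $\sigma_l$ with $\sum_l\sigma_lw_j^l\le1/2$ for all $j$. The target spreads its remaining mass according to $\sigma$. Source $j$ spreads its remaining mass according to a fixed law that gives dummy point $l$ probability at least $2\sigma_lw_j^l$. That point then has coverage vector at least $w^l$, so Assumption~\ref{a1} holds.

Let $\Omega$ consist of $(\omega_b)_b$ and the shared randomness. It determines $P_T$, and the messages are independent given $(\xi,\Omega)$.

\emph{Step 4: generating the sample of one source.} Fix $j$. Each of its $3n_j$ draws first receives a ticket. For each block $b$, candidate $z$ and index $t$, the ticket is
\begin{itemize}
\item a \emph{common} ticket for $(b,z,t)$, with probability $\varepsilon\tau_t\underline u_j^t$;
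\item an \emph{extra} ticket for $(b,z,t)$, with probability $\varepsilon\tau_t(\overline u_j^t-\underline u_j^t)$.
\end{itemize}
Otherwise it is blank. A common ticket produces the feature $(z,t)$ in block $b$. An extra ticket does so only if $a_{b,z}=e_j^t$. All other draws produce a dummy point from the fixed law. This generates $P_j$. Given the cosets, the tickets are independent of the $\omega_b$ and of all the bits.

A record produced at $(z,t)$ by an extra ticket has $f(z,t)=e_j^t$, whether or not $z=\omega_b$. So only the outputs on common tickets can distinguish $\omega_b$ from the other candidates.

Call a candidate \emph{quiet} if it has at most $\kappa$ common tickets. By a union bound, each candidate fails to be quiet with probability at most $\beta_j$. Consider a quiet candidate $z\ne\omega_b$, and condition on the tickets and the bits. Let $\mu$ be the law of the outputs on its common tickets. Let $\tilde\mu$ be the law they would have if $z$ were $\omega_b$, that is, if their true label were $a_{b,z}$. Then $\mu\ge\theta\tilde\mu$. Indeed, in the clean case there are no such outputs, and in the noisy case there are at most $\kappa$, each with likelihood ratio at least $1/3$.

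We may therefore \emph{mark} each such $z$ independently with probability $\theta$, and draw its outputs from $\tilde\mu$ if it is marked and from $(\mu-\theta\tilde\mu)/(1-\theta)$ if it is not. The marks are independent of the bits.

\emph{Step 5: the information in one message.} Let $I_b$ consist of $\omega_b$ and the marked candidates. Let $G$ be the set of blocks in which $\omega_b$ is quiet and $|I_b|\ge\theta q_j/4$.

By Markov's inequality, fewer than half of the candidates in a block are quiet with probability at most $2\beta_j$. Suppose that $\omega_b$ is quiet and that $m\ge q_j/2$ candidates are quiet. Then $|I_b|$ stochastically dominates a binomial variable with parameters $(m,\theta)$. By Chebyshev's inequality, it is below $\theta m/2$ with probability at most $4/(\theta m)$. Hence
\[
\Pr(b\notin G)\le3\beta_j+\frac8{\theta q_j}.
\]

Let $W$ consist of the shared randomness, the cosets, the tickets, $G$, the sets $I_b$, and $\omega_b$ for $b\notin G$. Given the cosets and tickets, for a set $I$ of quiet candidates and $z\in I$,
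\[
\Pr(\omega_b=z,\ I_b=I)=q_j^{-1}\theta^{|I|-1}(1-\theta)^{m-|I|},
\]
which does not depend on $z$. So given $W$, the $\omega_b$ with $b\in G$ are uniform on $I_b$ and independent of the bits, and the bits are independent and fair. Given $W$ and the bits, the law of the sample does not depend on these $\omega_b$, because every member of $I_b$ follows its law $\tilde\mu$.

Lemma~\ref{index}(i) therefore applies with $z_b=\omega_b$. Using $k\le B_j$ and \eqref{qj},
\[
I(\xi;M_j\mid\Omega)\le\frac{12B_j}{\theta q_j}+3k\beta_j
\le\frac{48k\varepsilon B_j\overline u_j}\theta+\frac{12B_j}{\theta q}+3k\beta_j .
\]
We use this bound when $B_j<n_j$. When $B_j\ge n_j$, we use a simpler one. Given $\Omega$ and the tickets, the sample depends on $\xi_b$ only if some ticket falls on $\omega_b$. Thus $I(\xi;M_j\mid\Omega)\le3kn_j\varepsilon\overline u_j$.

\emph{Step 6: the error.} Summing over the sources and using \eqref{small},
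\[
\sum_jI(\xi;M_j\mid\Omega)\le\frac{48k}{200}+\frac{12n}{\theta q}+\frac{9k}{200}<\frac k2 .
\]
Estimate $\xi_b$ by the value of $\hat h_T$ at $(\omega_b,t)$ in block $b$, with $t$ drawn from $\tau$. Lemma~\ref{index}(ii) gives $\E P_T(\hat h_T\ne f)\ge k\varepsilon/10$ under the prior. Finally, $k\ge d/(2d_0)$. The ratio $\theta/d_0$ is at least $1/14$ in the clean case and at least $c\,e^{-2\sqrt{\log K}}$ in the noisy case. \qed

\subsection*{A5. Proofs of Theorem~\ref{main} and Corollary~\ref{cor}}

The lower bounds of Theorem~\ref{main} are Theorem~\ref{lower}. For the upper bounds we may assume $\nu\ge d$. A record takes $O(\log n)$ bits, and by Sauer's lemma a model takes $O(d\log n)$ bits. Half of the budget $B_j$ pays for $h_j$ and the misclassified records. The other half pays for at least $cs_j/\log n$ records of the second fold. Using these numbers in place of $s_j$ reduces $\nu$ by a factor $O(\log n)$. Apply Theorem~\ref{upper} with $\lceil\nu+d\rceil\le2n$ target points.

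For Corollary~\ref{cor} we use \cite[Theorem 11.5]{gyorfi}. For outputs in $[0,1]$ and a $[0,1]$-valued class of pseudo-dimension $d$ that contains the regression function, it bounds the expected squared error of least squares on $m$ records by $Cd\log(2m)/m$. Theorem~\ref{reg} with $\sum_j\lambda_j=1$ then gives the upper bound.

For the lower bound, take the noisy class $\cH$ of Theorem~\ref{lower}. Its regression functions $1/4+h/2$ form a class of pseudo-dimension at most $d$. Thresholding an estimate at $1/2$ gives a classifier whose error is at most $16$ times the squared error. The condition on the $B_j$ gives $\nno(s)\le2\nu_0$. \qed

\subsection*{A6. Proof of Theorem~\ref{public}}

Since $P_T$ is public, the candidates must now be target points, and all of them must be covered.

\emph{Step 1: one block.} By Hoeffding's inequality and a union bound, for some $D=O(\log N)$ there are vectors $x_1,\dots,x_N\in\{\pm1\}^D$ with $|\langle x_i,x_{i'}\rangle|\le D/8$ whenever $i\ne i'$. For $w\in(\mathbb Z/16D\mathbb Z)^D$, let $\phi_i(w)\in[0,8D]$ be the distance from $\langle x_i,w\rangle$ to $0$ modulo $16D$. Put
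\[
S(w)=\{i:\phi_i(w)\le2D\},\qquad S'(w)=\{i:\phi_i(w)\ge6D\}.
\]
Draw $(w,z)$ uniformly among the pairs with $z\in S(w)$, and set $w'=w+8x_z$. Then
\begin{equation}\label{phase}
\phi_z(w')=8D-\phi_z(w),\qquad|\phi_i(w')-\phi_i(w)|\le D\quad(i\ne z).
\end{equation}
It follows that $(w',z)$ is uniform among the pairs with $z\in S'(w')$. Thus $z$ is uniform on $S(w)$ given $w$, and uniform on $S'(w')$ given $w'$.

For a uniformly distributed vector, both sets have mean size at least $N/4$. Our draw is biased by size, so each of $|S(w)|$ and $|S'(w')|$ is less than $N/100$ with probability at most $4/100$.

For a fair bit $\xi$, define $f(z)=\xi$ and $f(i)=\mathbf 1\{\phi_i(w')<4D\}$ for $i\ne z$. There are at most $2N(16D)^D$ such functions, so their VC dimension is $O(\log^2N)$. Draw independent fair bits $a_i$ and $a'_i$, except that $a_z=a'_z=\xi$. Define
\[
A=\{i\in S(w):a_i=1\}\cup\{i:\phi_i(w)\ge5D\},\qquad
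A'=\{1,\dots,N\}\setminus\{i\in S'(w'):a_i'=1\}.
\]
By \eqref{phase}, these sets have three properties.
\begin{itemize}
\item Together they cover the block. Indeed $S'(w')\setminus\{z\}\subset A$, and $z$ lies in $A$ if $\xi=1$ and in $A'$ if $\xi=0$.
\item The function $f$ is $1$ on the first part of $A$ and $0$ on the second. So $A$ and its labels are determined by $(w,a)$.
\item On $A'$ we have $f(i)=\mathbf 1\{\phi_i(w')<4D\}$. So $A'$ and its labels are determined by $(w',a')$.
\end{itemize}

\emph{Step 2: the distributions.} Take $k$ independent blocks and one dummy point with label $0$. Let $(u,v)$ attain $\nu=\ncl(0)$, and put $\varepsilon=1/(100N(\nu+k))$. The law $P_T$ gives mass $\varepsilon$ to every block point and the rest to the dummy point. It does not depend on the draw.

Divide the sources into a first group, with $u_j\ge v_j$, and a second group. A source in the first group gives mass $\varepsilon\max(u_j,v_j)$ to each point of the sets $A$, mass $\varepsilon\min(u_j,v_j)$ to each other block point, and the rest to the dummy point. The second group does the same with $A'$. The coverage vector is then at least $u$ on $A$ and at least $v$ on $A'$. At the dummy point all coverages are at least $1/2$. So Assumption~\ref{a1} holds.

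\emph{Step 3: the information.} Let $\Omega$ consist of all pairs $(w_b,z_b)$ and the shared randomness. Regard the messages of each group as one message. The two resulting messages are independent given $(\xi,\Omega)$.

Generate the samples by tickets, as in A4. At each block point, a common ticket has probability $\varepsilon\min(u_j,v_j)$ and always produces that point. An extra ticket has probability $\varepsilon|u_j-v_j|$ and produces the point only if it lies in the set of the group. The expected number of common tickets in a block, over all sources, is $3N\varepsilon\nu\le3/100$.

For the first group, put $I_b=S(w_b)$. Let $G$ consist of the blocks in which $|I_b|\ge N/100$ and the group has no common ticket. Let $W$ consist of the shared randomness, the tickets, all $w_b$, and $z_b$ for $b\notin G$. In a block of $G$, the laws $P_j$ and the records of the group are determined by $W$ and the bits $a$, and these bits are independent of $z_b$. Thus Lemma~\ref{index}(i) applies with $q_0=N/100$. It applies in the same way to the second group, with $w'$, $S'$ and $a'$.

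The sum of the two informations is at most
\[
\frac{100}N\sum_jB_j+k\Big(\frac3{100}+\frac8{100}\Big)<\frac k2 .
\]
By Lemma~\ref{index}(ii), $\hat h_T$ is wrong at $k/10$ or more of the points $z_b$ in expectation. Its risk is therefore at least $k\varepsilon/10$. \qed

\end{document}
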